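\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}

\title{{\bf Storage Capacity and Dual Index Coding\\ Above the Matching Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching of size $r$ in a graph allows one to store $r$ symbols on its vertices in a locally recoverable way, and to save $r$ transmissions in the associated index coding problem. This bound underlies the kernels of Haviv (2025) for storage capacity, dual index coding, and dual minrank, where the parameter is the total number of symbols stored or saved. We ask whether these problems remain tractable when the parameter counts only the symbols gained beyond a maximum matching, as is the case for the vertex cover problem.

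We show that they do not, unless $\Ptime = \NP$. Over every alphabet and every field, it is $\NP$-hard to decide whether one can gain a single full symbol over a maximum matching. This holds for graphs whose vertex cover number exceeds their matching number by at most one, that become triangle-free after the removal of one vertex, and that become bipartite after the removal of four. One reduction serves all alphabets and fields, for linear and non-linear codes. For minrank, we also locate the exact point at which the hardness begins. If the vertex cover number exceeds the fractional matching number by at most $1/2$, then the minrank over every field equals the clique cover number and is computable in polynomial time, whereas allowing the next possible excess, $1$, makes the problem $\NP$-hard.
\end{abstract}

\section{Introduction}

A storage code for a graph $G$ is a collection of assignments of symbols to its vertices, in which the symbol of each vertex is a function of the symbols of its neighbors. Such codes model distributed systems where a failed server is repaired by the servers linked to it, and they were introduced by Mazumdar~\cite{Mazumdar15} and by Shanmugam and Dimakis~\cite{ShanmugamD14}. Over an alphabet of size $q$, the base-$q$ logarithm of the largest size of a storage code is called the storage capacity of $G$ and is denoted by $\Capa_q(G)$. The same quantity is known in network coding as the guessing number~\cite{Riis07}.

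In the index coding problem of Birk and Kol~\cite{BirkKol98}, each of the $n$ vertices of $G$ is a receiver that wants one symbol and already knows the symbols wanted by its neighbors. The smallest number of broadcast symbols that satisfies all the receivers is denoted by $\Ind_q(G)$. For linear codes over a field $\Fset$, the optimum is Haemers' parameter $\minrank_\Fset(G)$~\cite{Haemers78,BBJK11}. The three quantities
\begin{equation}\label{eq:three}
\Capa_q(G), \qquad n-\Ind_q(G), \qquad n-\minrank_\Fset(G)
\end{equation}
all lie between the matching number $\nu(G)$ and the vertex cover number $\tau(G)$. The lower bound comes from very simple codes: store the same symbol on both endpoints of each edge of a matching, or broadcast the sum of their two symbols.

Computing the optimum is hard in general. Peeters~\cite{Peeters96} proved that it is $\NP$-hard to decide whether the minrank is at most $3$. Hardness of approximation was obtained by Langberg and Sprintson~\cite{LangbergS11} for index coding, under a variant of the Unique Games Conjecture, and by Chawin and Haviv~\cite{ChawinH23} for minrank. These results derive from graph coloring, and their YES instances have index codes of constant length, which beat the matching code by $\Omega(n)$ symbols. On the algorithmic side, Haviv~\cite{Haviv25}, extending a result of Dau, Skachek, and Chee~\cite{DauSC14}, showed that for each quantity in~\eqref{eq:three}, deciding whether it is at least $k$ admits a kernel with at most $3k$ vertices. More recently, Perles and Weinstein~\cite{PerlesW26} proved that minrank over a fixed finite field is fixed-parameter tractable with respect to treewidth.

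The kernelization algorithm of~\cite{Haviv25} accepts as soon as it finds a matching of size $k$. Thus, the instances that require any work have $k > \nu(G)$, and on a graph with a large matching the parameter is large as well. The standard response, going back to Mahajan and Raman~\cite{MahajanR99}, is to parameterize above the guarantee, that is, by $k-\nu(G)$. There is good reason to try it here. The algorithm of~\cite{Haviv25} is the crown kernelization that Chor, Fellows, and Juedes~\cite{ChorFJ04} designed for vertex cover and dual coloring, and vertex cover remains fixed-parameter tractable above the matching number~\cite{RazgonO09} and even above the fractional matching number $\nu^*(G)$~\cite{LokshtanovNRRS14}. It also has a randomized polynomial kernel for these parameters~\cite{KratschW20}. For dual coloring, Akmal and Koana~\cite{AkmalK25} proved that the corresponding parameterization is $\mathsf{W}[1]$-hard. To our knowledge, the question has not been considered for the coding problems. Its first case is already natural: can one efficiently decide whether some code gains one more symbol than a maximum matching does?

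\subsection{Our Contribution}

We show that this first case is $\NP$-hard, for all three problems. The proof is a single reduction, which depends neither on the alphabet nor on the field.

\begin{theorem}\label{thm:main}
There exists a polynomial-time algorithm that maps a CNF formula $\varphi$ to a graph $G$ on $n$ vertices with the following properties.
\begin{enumerate}
  \item\label{itm:structure} The graph $G$ has a perfect matching and a vertex cover of size $n/2+1$. It can be made triangle-free by removing one vertex and bipartite by removing four vertices.
  \item\label{itm:yes} If $\varphi$ is satisfiable, then for every integer $q \geq 2$ and for every field $\Fset$,
  \[\Capa_q(G) = n/2+1 \quad \mbox{and} \quad \Ind_q(G) = \minrank_\Fset(G) = n/2-1.\]
  \item\label{itm:no} If $\varphi$ is unsatisfiable, then $\sup_{q \geq 2} \Capa_q(G) < n/2+1$, and for every integer $q \geq 2$ and for every field $\Fset$,
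  \[\Ind_q(G) = \minrank_\Fset(G) = n/2.\]
\end{enumerate}
\end{theorem}

In particular, it is $\coNP$-hard to decide whether the index code given by a perfect matching is optimal, even when it is known to be within one symbol of the optimum. The hardness extends to every positive value of the parameter.

\begin{theorem}\label{thm:every_k}
Fix integers $k \geq 1$ and $q \geq 2$ and a field $\Fset$. For each of the three quantities in~\eqref{eq:three}, it is $\NP$-hard to decide whether it is at least $\nu(G)+k$, even for graphs $G$ that have a perfect matching and satisfy $\tau(G) \leq \nu(G)+k$.
\end{theorem}

Consequently, unless $\Ptime = \NP$, the problems parameterized above the matching number have no algorithm with running time $n^{g(k)}$ for any function $g$. For fixed alphabets and finite fields, where the problems are decidable, this also excludes kernels of any size. By Theorem~\ref{thm:main}, the same conclusions hold when the parameter is $\tau(G)-\nu(G)$, the vertex deletion distance to bipartite graphs, or the vertex deletion distance to triangle-free graphs. The last parameter separates the coding problems from the clique cover problem, which has a randomized fixed-parameter algorithm with respect to it~\cite[Lemma~6]{AkmalK25}.

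The condition $\tau(G) \leq \nu(G)+1$ in Theorem~\ref{thm:main} cannot be strengthened to $\tau(G) = \nu(G)$, since then all the quantities in~\eqref{eq:three} equal $\nu(G)$. A finer scale is given by $\tau(G)-\nu^*(G)$, which takes the values $0,\frac{1}{2},1,\ldots$ and is at most $1$ on our hard instances. For minrank, our last result settles the remaining value. Here, $\overline{\chi}(G)$ stands for the clique cover number of $G$.

\begin{theorem}\label{thm:half}
Every graph $G$ with $\tau(G) \leq \nu^*(G)+\frac{1}{2}$ satisfies $\minrank_\Fset(G) = \overline{\chi}(G)$ for every field $\Fset$, and this value can be computed in polynomial time on such graphs. This applies, in particular, to every graph that can be made bipartite by removing one vertex.
\end{theorem}

Let us describe the idea behind Theorem~\ref{thm:main}. Gadouleau, Richard, and Fanchon~\cite{GadouleauRF16} showed that on a triangle-free graph, a linear code attains the vertex cover bound only if a matching does. Some triangles are therefore needed. However, two disjoint triangles whose removal leaves a perfect matching would already save the extra symbol. We thus let all the triangles pass through one vertex, called the apex. The graph contains two double stars, and a counting argument shows that the extra symbol can be gained only if each of them makes full use of the single symbol held by the apex. Each double star must then cancel the contribution of the other to this symbol. We allow the cancellation to take place only along two matchings whose union is a long cycle. This forces the apex to depend on every position of the cycle, and the way it does so encodes a satisfying assignment.

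The analysis uses only the polymatroid inequalities, a standard tool in this area~\cite{Riis07,BlasiakKL10,MazumdarMV19}, which is why it covers all alphabets and fields at once. We represent the formula by groups of conflicting partial assignments, as in the classical reductions to the clique problem (see, e.g.,~\cite{FGLSS96}). We add a group for every pair of variables, and these groups play a role similar to that of the commutativity gadgets used by Ji~\cite{Ji13} for non-local games.

Two questions remain open. The first is whether $\Capa_q(G) = \tau(G)$ can be decided efficiently, for a fixed $q$, when $\tau(G) = \nu^*(G)+\frac{1}{2}$. Our proof of Theorem~\ref{thm:half} is a rank argument and does not apply to non-linear codes. The second is the complexity of minrank on graphs that can be made bipartite by removing two or three vertices.

\subsection{Outline}
Section~\ref{sec:preliminaries} contains the definitions and the known facts that we use. In Section~\ref{sec:hardness}, we describe and analyze the reduction and prove Theorems~\ref{thm:main} and~\ref{thm:every_k}. Section~\ref{sec:half} is devoted to the proof of Theorem~\ref{thm:half}.

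\section{Preliminaries}\label{sec:preliminaries}

\subsection{Notations}
We consider only finite simple undirected graphs. For a graph $G$, we write $N_G(u)$ for the neighborhood of a vertex $u$, $N_G(J)$ for the union of the neighborhoods of the vertices of a set $J$, and $G[J]$ for the subgraph induced by $J$. The independence number of $G$ is denoted by $\alpha(G)$. The fractional matching number $\nu^*(G)$ is the maximum total weight of a non-negative weighting of the edges that puts weight at most $1$ around each vertex. A {\em double star} is a tree that consists of two adjacent vertices, called its centers, and of leaves attached to them. The unit vector associated with an index $u$ is denoted by $e_u$.

\subsection{Storage Capacity, Index Coding, and Minrank}

Let $G=(V,E)$ be a graph, and let $\Sigma$ be an alphabet of size $q \geq 2$. A {\em storage code} is a nonempty set $\mathcal{C} \subseteq \Sigma^V$ such that for every $u \in V$, any two members of $\mathcal{C}$ that agree on $N_G(u)$ also agree on $u$. The maximum of $\log_q |\mathcal{C}|$ is $\Capa_q(G)$. An {\em index code} of length $\ell$ is a map from $\Sigma^V$ to $\Sigma^\ell$ such that for every $u \in V$, the entry $x_u$ is a function of the image of $x$ and of the restriction of $x$ to $N_G(u)$. The minimum length is $\Ind_q(G)$. A matrix in $\Fset^{V \times V}$ {\em represents} $G$ if its diagonal entries are nonzero and its entries at pairs of distinct non-adjacent vertices are zero. The minimum rank of such a matrix is $\minrank_\Fset(G)$.

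The following bounds are standard (see, e.g.,~\cite{Haemers78,Mazumdar15,Haviv25}).

\begin{lemma}\label{lemma:basic}
For every graph $G$ on $n$ vertices, every integer $q \geq 2$, and every field $\Fset$,
\[ n-\Capa_q(G) \leq \Ind_q(G) \leq n-\nu(G) \quad \mbox{and} \quad \alpha(G) \leq \minrank_\Fset(G) \leq \overline{\chi}(G) \leq n-\nu(G).\]
\end{lemma}

A {\em polymatroid} on a finite set $V$ is a monotone submodular function $f:2^V \rightarrow \R$ with $f(\emptyset)=0$. Inside the argument of $f$, we write unions with commas and omit the braces of singletons. We put $f(A \mid T) = f(A,T)-f(T)$, and say that $T$ {\em determines} $A$ if $f(A \mid T)=0$. We freely use the following familiar facts. The function $f(\cdot \mid T)$ is a polymatroid, the chain rule $f(A,B \mid T) = f(A \mid T)+f(B \mid T,A)$ holds, and if $T'$ determines $T$ then $f(A \mid T') \leq f(A \mid T)$.

\begin{definition}[Shannon Bound]
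A polymatroid $f$ on the vertex set $V$ of a graph $G$ is {\em admissible} if $f(u) \leq 1$ and $f(u \mid N_G(u))=0$ for every $u \in V$. The {\em Shannon bound} $\Sh(G)$ is the maximum of $f(V)$ over all admissible polymatroids $f$.
\end{definition}

The maximum is attained, since it is the optimum of a feasible bounded linear program. The next lemma is well known (see~\cite{Riis07,BlasiakKL10,MazumdarMV19}), and we include its short proof.

\begin{lemma}\label{lemma:shannon}
For every graph $G$ on $n$ vertices, every integer $q \geq 2$, and every field $\Fset$, each of the quantities in~\eqref{eq:three} is at most $\Sh(G)$. In addition, $\Sh(G) \leq \tau(G)$.
\end{lemma}

\begin{proof}
Given a storage code $\mathcal{C}$, let $f(A)$ be the base-$q$ entropy of the restriction to $A$ of a uniformly random member of $\mathcal{C}$. This is an admissible polymatroid with $f(V) = \log_q|\mathcal{C}|$. With Lemma~\ref{lemma:basic}, it follows that $n-\Ind_q(G) \leq \Capa_q(G) \leq \Sh(G)$. Given a matrix of rank $r$ that represents $G$, let $f(A)$ be the dimension of the projection of its kernel to the entries of $A$. This is a polymatroid with $f(V)=n-r$, and it is admissible because on the kernel, row $u$ expresses $x_u$ through the entries of $N_G(u)$. Finally, in every admissible polymatroid a vertex cover determines all the other vertices, hence $\Sh(G) \leq \tau(G)$.
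\end{proof}

\subsection{Crown Decomposition}

For Theorem~\ref{thm:half}, we need the exhaustive form of the crown reduction, which comes from the theory of Nemhauser and Trotter~\cite{NemhauserT75} (see also~\cite{ChlebikC08,LokshtanovNRRS14}).

\begin{theorem}[\cite{NemhauserT75,ChlebikC08}]\label{thm:NT}
Given a graph $G$, one can find in polynomial time a partition of its vertex set into possibly empty sets $C,H,R$, such that
\begin{enumerate}
  \item $N_G(C) \subseteq H$, and there is a matching of $H$ into $C$,
  \item every nonempty independent set $J$ of $G[R]$ satisfies $|N_{G[R]}(J)| > |J|$, and
  \item $\nu^*(G) = |H|+|R|/2$.
\end{enumerate}
\end{theorem}

\section{Hardness Above the Matching Bound}\label{sec:hardness}

This section proves Theorems~\ref{thm:main} and~\ref{thm:every_k}. We first describe the reduction, then construct a code from a satisfying assignment, and then extract a satisfying assignment from an admissible polymatroid.

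\subsection{The Reduction}\label{sec:reduction}

Let $\varphi$ be a CNF formula over the variables $z_1, \ldots, z_d$. We may assume that $d \geq 2$ and that no clause is empty.

\paragraph{Groups.}
We create pairwise disjoint sets of vertices, called {\em groups}, whose members are labeled by sets of literals.
\begin{itemize}
  \item For each variable $z_i$, a {\em variable group} of two vertices, labeled $\{z_i\}$ and $\{\neg z_i\}$.
  \item For each pair $i<j$, a {\em pair group} of four vertices, labeled $\{\ell,\ell'\}$ for $\ell \in \{z_i,\neg z_i\}$ and $\ell' \in \{z_j,\neg z_j\}$.
  \item For each clause, a {\em clause group} with one vertex labeled $\{\ell\}$ for each literal $\ell$ of the clause.
\end{itemize}
Two labeled vertices {\em conflict} if the label of one includes a literal whose negation lies in the label of the other. Let $m \geq 3$ denote the number of groups.

\paragraph{Two double stars.}
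Let $X_1$ be the disjoint union of sets $V_0, V_1, \ldots, V_{2m+3}$, called {\em cells}, whose indices are taken modulo $2m+4$. The cells $V_3,V_5,\ldots,V_{2m+1}$ are the $m$ groups, in an arbitrary order. Every other cell consists of one new unlabeled vertex. Write $V_0=\{t\}$ and $V_4=\{t'\}$. We join $t$ to all the vertices of $V_2 \cup V_3 \cup \cdots \cup V_{2m+2}$, and we join $t'$ to the two vertices of $V_1 \cup V_{2m+3}$. This gives a double star on $X_1$ with centers $t$ and $t'$. Note that every labeled vertex is a leaf of $t$, and that no edge connects two consecutive cells.

Let $X_2 = \{s_0,p_0,r_0,s_1,p_1,r_1\}$ consist of six further vertices. They form a double star with centers $s_0$ and $s_1$, where the leaves of $s_b$ are $p_b$ and $r_b$. We partition $X_2$ into the three non-adjacent pairs
\[ Q_0 = \{s_0,p_1\}, \qquad Q_1 = \{s_1,p_0\}, \qquad Q_2 = \{r_0,r_1\}.\]
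Put $X = X_1 \cup X_2$, and let $\Gamma$ denote the forest on $X$ formed by the two double stars.

\paragraph{Scopes.}
The following subsets of $X$ are called {\em scopes}.
\begin{itemize}
  \item The singletons $\{u\}$ for $u \in X$.
  \item The pairs $\{u,v\}$ that are contained in $X_1$ or in $X_2$, such that $u$ and $v$ are not adjacent in $\Gamma$ and do not conflict.
  \item The sets $Q_b \cup \{u,v\}$, where $b \in \{0,1,2\}$, $u \in V_i$, $v \in V_{i+1}$, and $i \equiv b \pmod 2$.
\end{itemize}
Consecutive cells are not connected by an edge, and at most one of them is a group. Therefore,
\begin{equation}\label{eq:scopes}
\mbox{no scope includes two vertices that are adjacent in $\Gamma$ or that conflict.}
\end{equation}

\paragraph{The graph.}
For every scope $S$, create a vertex $y_S$, called a {\em check}, and let $Y$ be the set of checks. Create a vertex $a$, called the {\em apex}, and put $I = Y \cup \{a\}$. Finally, create a set $D$ of $|I|-|X|+2$ vertices. The graph $G$ has the vertex set $X \cup I \cup D$ and the following edges: the edges of $\Gamma$, the edges from each check $y_S$ to the vertices of $S$, the edges from $a$ to all the vertices of $X$, and all the edges between $I$ and $D$. It can be constructed in polynomial time, and its number of vertices is $n = 2|I|+2$.

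\begin{lemma}\label{lemma:structure}
The graph $G$ satisfies Item~\ref{itm:structure} of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Match $t$ to $t'$, match every other vertex $u \in X$ to $y_{\{u\}}$, and match the remaining $|I|-|X|+2$ vertices of $I$ to those of $D$. This is a perfect matching. The set $I$ is independent, so $X \cup D$ is a vertex cover of size $|I|+2=n/2+1$. The neighborhood of a vertex of $D$ is independent, and by~\eqref{eq:scopes}, so is the neighborhood of a check. Since $\Gamma$ is a forest, every triangle includes $a$. Finally, the four centers cover all the edges inside $X \cup D$, so their removal leaves a bipartite graph.
\end{proof}

\subsection{Completeness}

We construct the code over the integers, so that it can be used over every alphabet and every field.

\begin{proposition}\label{prop:completeness}
If $\varphi$ is satisfiable, then $\Ind_q(G) \leq |I|$ for every integer $q \geq 2$ and $\minrank_\Fset(G) \leq |I|$ for every field $\Fset$.
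\end{proposition}

\begin{proof}
Fix a satisfying assignment. Choose a vertex $v_i$ from each cell $V_i$, such that whenever $V_i$ is a group, all the literals in the label of $v_i$ are true. No two chosen vertices conflict. Put $X_1^* = \{v_0,\ldots,v_{2m+3}\}$, $X_2^* = X_2$, and $X^* = X_1^* \cup X_2^*$. The graph $\Gamma^* = \Gamma[X^*]$ is a forest with the two components $X_1^*$ and $X_2^*$. Define a vector $\eps \in \Z^X$, which vanishes outside $X^*$, by
\[ \eps_{v_i} = (-1)^i, \qquad \eps_{s_0}=\eps_{s_1}=\eps_{r_0}=1, \qquad \eps_{p_0}=\eps_{p_1}=\eps_{r_1}=-1.\]
For $S \subseteq X$, let $\eps^S$ be the vector that agrees with $\eps$ on $S$ and vanishes elsewhere. For a column vector $c$, abbreviate $[c] = cc^T$.

Let $\Lambda$ be the lattice of the vectors in $\Z^X$ whose entries sum to zero on $X_1^*$ and on $X_2^*$. Note that $\eps \in \Lambda$. The vectors $e_u-e_v$ for the edges $\{u,v\}$ of $\Gamma^*$, together with the vectors $e_u$ for $u \in X \setminus X^*$, form a basis of $\Lambda$ of size $|X|-2$. Let $U$ be the matrix with these vectors as rows, and define
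\begin{equation}\label{eq:M}
M = -\sum_{\{u,v\} \in E(\Gamma^*)} \eps_u \eps_v \, [e_u-e_v] + \sum_{u \in X \setminus X^*} [e_u].
\end{equation}
Thus $M = U^T \Delta U$ for a diagonal matrix $\Delta$ with $\pm 1$ on the diagonal. The off-diagonal entries of $M$ vanish outside the edges of $\Gamma$. We claim that its diagonal entries are $\pm 1$. This is clear for $u \notin X^*$. For $u \in X^*$, we have $M_{u,u} = -\eps_u \sum_{v \in N_{\Gamma^*}(u)} \eps_v$. The sum has a single term if $u$ is a leaf, and it equals $1,-1,1,-1$ for $u = t,t',s_0,s_1$ respectively.

We next show that there are integers $w_y$ and vectors $c_y \in \Lambda$ for $y \in I$, with $c_y$ supported on $N_G(y) \cap X$, such that
\begin{equation}\label{eq:decomposition}
M = \sum_{y \in I} w_y \, [c_y].
\end{equation}
For $j \in \{1,2\}$, it holds that $[\eps^{X_j}] = -\sum_{\{u,v\} \subseteq X_j^*} \eps_u\eps_v \, [e_u-e_v]$, because the two sides agree off the diagonal and both have zero row sums. Comparing with~\eqref{eq:M}, we see that $M-[\eps^{X_1}]-[\eps^{X_2}]$ is an integer combination of the matrices $[e_u]$ with $u \notin X^*$ and the matrices $[e_u-e_v]$ with $\{u,v\} \subseteq X^*$ a scope. Now put $P_i = \{v_i,v_{i+1}\}$. For each $b$, the pairs $P_i$ with $i \equiv b \pmod 2$ partition $X_1^*$, and the pairs $Q_0,Q_1,Q_2$ partition $X_2$. By bilinearity,
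\[ [\eps]-[\eps^{X_1}]-[\eps^{X_2}] = \sum_{b=0}^{2} ~ \sum_{i \equiv b \ (\mathrm{mod}\ 2)} \Big( [\eps^{Q_b \cup P_i}] - [\eps^{Q_b}] - [\eps^{P_i}] \Big).\]
All the sets $Q_b \cup P_i$, $Q_b$, and $P_i$ in this sum are scopes, and each of the vectors $\eps^{Q_b}$ and $\eps^{P_i}$ has the form $e_u-e_v$ and lies in $\Lambda$. Collecting terms gives~\eqref{eq:decomposition}, with $c_a = \eps$ and with $c_y=0$ for the unused checks.

Let $A \in \Z^{I \times X}$ have the rows $c_y^T$, and let $B \in \Z^{X \times I}$ have the columns $w_y c_y$, so that $BA=M$. Since the vectors $c_y$ lie in $\Lambda$, there are integer matrices $A_0,B_0$ with $A=A_0U$ and $B=U^TB_0$. The rows of $U$ are linearly independent, hence $B_0A_0=\Delta$. It follows that the lattice $K = \{x \in \Z^I \mid B_0x=0\}$ has rank $|I|-(|X|-2)=|D|$, and that $\Pi = \Id-A_0 \Delta B_0$ is a projection of $\Z^I$ onto $K$ with $\Pi A_0=0$. Let the columns of $A' \in \Z^{I \times D}$ form a basis of $K$, and write $\Pi = A'B'$ with $B' \in \Z^{D \times I}$. From $\Pi A'=A'$, $\Pi A_0=0$, and $B_0A'=0$, we get $B'A'=\Id$, $B'A=0$, and $BA'=0$. Ordering the vertices as $X,D,I$, we obtain
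\[ \begin{pmatrix} B \\ B' \\ \Id \end{pmatrix} \begin{pmatrix} A & A' & \Id \end{pmatrix} = \begin{pmatrix} M & 0 & B \\ 0 & \Id & B' \\ A & A' & \Id \end{pmatrix}.\]
The matrix on the right has $\pm 1$ on the diagonal and vanishes at all pairs of distinct non-adjacent vertices of $G$. Over every field, it therefore represents $G$ and has rank at most $|I|$. For the alphabet $\Z_q$, broadcast the $|I|$ symbols obtained by multiplying the message $x$ by the second factor. From them, receiver $u$ computes the sum of $\pm x_u$ and a known combination of the symbols of its neighbors, and thus recovers $x_u$.
\end{proof}

\subsection{Soundness}

Our goal here is the following statement.

\begin{proposition}\label{prop:soundness}
If $\Sh(G) \geq n/2+1$, then $\varphi$ is satisfiable.
\end{proposition}

For $u \in X$, let $N(u) = N_\Gamma(u)$, and let $Y_u$ be the set of checks whose scope includes $u$. For $P \subseteq X$, put $Y_P = \bigcup_{u \in P} Y_u$.

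For the rest of this subsection, fix an admissible polymatroid $f_0$ whose value on the entire vertex set is at least $n/2+1 = |X|+|D|$. The set $X \cup D$ determines $I$, hence $f_0(X,D) = |X|+|D|$, and by subadditivity, the value of every subset of $X \cup D$ equals its size. Let $f$ be the polymatroid on $X \cup I$ defined by $f(T) = f_0(T \mid D)$. Unless stated otherwise, the word `determines' refers to $f$. We have the following properties.
\begin{enumerate}
  \item[(F1)] $f(A)=|A|$ for every $A \subseteq X$, and $f(a) \leq 1$.
  \item[(F2)] Every check is determined by its scope, and $a$ is determined by $X$.
  \item[(F3)] Every $u \in X$ is determined by $\{a\} \cup Y_u \cup N(u)$.
  \item[(F4)] $f(X \mid I) \geq 2$.
\end{enumerate}
The first three are immediate. For the last, note that $f_0(D \mid I)=0$, so $f(I) = f_0(I)-|D| \leq |X|-2$, whereas $f(X,I)=|X|$.

We say that a set $T \subseteq X \cup Y$ {\em avoids} a set $A \subseteq X$ if it is disjoint from $A \cup Y_A$. Note that such a set never includes the apex. By~\eqref{eq:scopes}, the set $\{u\} \cup Y_u$ avoids every set of vertices each of which is adjacent to $u$ in $\Gamma$ or conflicts with $u$.

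\begin{lemma}\label{lemma:avoid}
If $T$ and $T'$ avoid $A$, then $f(A \mid T) = |A|$ and $f(T' \mid T,A) = f(T' \mid T)$.
\end{lemma}

\begin{proof}
By (F2), the set $X \setminus A$ determines $T$, so $|A| \geq f(A \mid T) \geq f(A \mid X \setminus A) = |A|$. Applying this to $T$ and to $T \cup T'$ gives $f(T',T,A)-f(T,A) = f(T',T)-f(T)$.
\end{proof}

The next lemma says that each of the double stars makes full use of the apex.

\begin{lemma}\label{lemma:stars}
For each $j \in \{1,2\}$, the following holds.
\begin{enumerate}
  \item\label{itm:center} Each center $c$ of $X_j$ satisfies $f(c \mid Y_c) + f(a \mid Y_c,N(c),c) \leq 1$.
  \item\label{itm:full} The set $X_j \cup Y_{X_j}$ determines $a$, and $f(X_j \mid I,X_{3-j})=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), (F3), the chain rule, and Lemma~\ref{lemma:avoid} with $A=N(c)$,
\[ 1 \geq f(a \mid Y_c,N(c)) = f(a,c \mid Y_c,N(c)) = f(c \mid Y_c) + f(a \mid Y_c,N(c),c).\]
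This is Item~\ref{itm:center}. Now let $c'$ be the other center, and let $L$ and $L'$ be the sets of leaves of $c$ and $c'$ respectively, so that $N(c) = L \cup \{c'\}$. Put $T = Y_c \cup Y_{L'} \cup L \cup \{c\}$. By (F3), the set $T \cup \{c',a\}$ determines $L'$, hence
\[ f(a \mid Y_c,N(c),c) \geq f(a \mid T,c') = f(L' \mid T,c') + f(a \mid T,c',L').\]
The last term is at least $f(a \mid X_j,Y_{X_j})$. The vertex $c'$ is adjacent to $c$ and to all the vertices of $L'$, so $T$ and $L'$ avoid $\{c'\}$. By Lemma~\ref{lemma:avoid},
\[ f(L' \mid T,c') = f(L' \mid T) \geq f(L' \mid I,c,L) = f(X_j \mid I,c),\]
where the last equality holds because $I \cup \{c\}$ determines $L$ and $I \cup \{c\} \cup L'$ determines $c'$. Substituting into Item~\ref{itm:center} and using $f(c \mid Y_c) \geq f(c \mid I)$, we obtain that
\[ f(X_j \mid I) + f(a \mid X_j,Y_{X_j}) \leq 1.\]
On the other hand, (F4) gives $2 \leq f(X \mid I) \leq f(X_1 \mid I)+f(X_2 \mid I)$. Therefore, $f(X \mid I)=2$, and for both values of $j$, we have $f(X_j \mid I)=1$ and $f(a \mid X_j,Y_{X_j})=0$. Item~\ref{itm:full} follows.
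\end{proof}

For $j \in \{1,2\}$, let $h_j$ be the polymatroid on $X_j$ defined by
\[ h_j(T) = f(T \mid I,X_{3-j}).\]
We have just shown that $h_j(X_j)=1$, and by (F3), $h_j(u \mid N(u))=0$ for every $u \in X_j$. The following notion allows us to replace the neighbors of $u$ in this relation by other vertices.

\begin{definition}
A set $P \subseteq X_j$ is {\em sufficient} if $X_{3-j} \cup P \cup (Y \setminus Y_P)$ determines $a$.
\end{definition}

\begin{lemma}\label{lemma:transfer}
Let $P \subseteq X_j$ be sufficient, let $u \in X_j$, and let $A \subseteq P$ be a set of vertices each of which is adjacent to $u$ or conflicts with $u$. Then $h_j(u \mid (P \cup N(u)) \setminus A)=0$.
\end{lemma}

\begin{proof}
Put $T = X_{3-j} \cup ((P \cup N(u)) \setminus A) \cup (Y \setminus Y_P) \cup Y_u$. Since $P$ is sufficient, $T \cup A$ determines $a$, and thus by (F3), it determines $u$. Both $T$ and $\{u\}$ avoid $A$, so Lemma~\ref{lemma:avoid} gives $f(u \mid T)=0$. As $Y \subseteq I$, the assertion follows.
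\end{proof}

We first apply this lemma to the small double star, and show that each of its centers can compute the apex with its own checks.

\begin{lemma}\label{lemma:centers}
For each $b \in \{0,1\}$, the set $X_2 \cup Y_{s_b}$ determines $a$.
\end{lemma}

\begin{proof}
Consider the pair $P = Q_{1-b} = \{s_{1-b},p_b\}$. A scope that intersects $X_1$ is either disjoint from $P$ or contained in $X_1 \cup P$. Hence $X_1 \cup P \cup (Y \setminus Y_P)$ determines $Y_{X_1}$, and by Item~\ref{itm:full} of Lemma~\ref{lemma:stars}, $P$ is sufficient.

With respect to $h_2$, the vertex $s_b$ determines its leaves $p_b$ and $r_b$. By Lemma~\ref{lemma:transfer} with $A=\{s_{1-b}\}$, the vertex $p_b$ determines the leaves $p_{1-b}$ and $r_{1-b}$. Finally, $s_{1-b}$ is determined by its neighbors. Therefore, $h_2(s_b) = h_2(X_2) = 1$. This implies that $f(s_b \mid Y_{s_b}) \geq 1$, and Item~\ref{itm:center} of Lemma~\ref{lemma:stars} completes the proof.
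\end{proof}

The checks of $s_0$ pair up the cells along one perfect matching of the cycle $V_0,\ldots,V_{2m+3}$, and the checks of $s_1$ pair them up along the other. We now combine the two.

\begin{lemma}\label{lemma:cycle}
If $i$ is odd and $i'$ is even, then $V_i \cup V_{i'}$ is sufficient.
\end{lemma}

\begin{proof}
Removing the two cells from the cycle leaves two possibly empty arcs,
\[ \Omega_0 = V_{i+1} \cup \cdots \cup V_{i'-1} \quad \mbox{and} \quad \Omega_1 = V_{i'+1} \cup \cdots \cup V_{i-1}.\]
Put $W = X \setminus (\Omega_0 \cup \Omega_1) = X_2 \cup V_i \cup V_{i'}$. For $b \in \{0,1\}$, let $Z_b$ be the set of checks whose scope is contained in $X_2 \cup \Omega_b$. None of these scopes intersects $V_i \cup V_{i'}$, so it suffices to prove that $T = W \cup Z_0 \cup Z_1$ determines $a$.

The arc $\Omega_b$ is a union of sets $V_l \cup V_{l+1}$ with $l \equiv b \pmod 2$. Hence, every scope that includes $s_b$ is either contained in $X_2 \cup \Omega_b$ or disjoint from $\Omega_b$. It follows that $W \cup Z_b \cup \Omega_{1-b}$ determines $Y_{s_b}$, and thus by Lemma~\ref{lemma:centers}, it determines $a$. It also determines $Z_{1-b}$, so
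\[ f(T,a,\Omega_{1-b}) = f(W,Z_b,\Omega_{1-b}) \leq f(W,Z_b)+|\Omega_{1-b}|.\]
By submodularity, $f(T,a,\Omega_0)+f(T,a,\Omega_1) \geq f(T,a)+|X|$. Combining the two bounds, we get
\[ f(T,a) \leq f(W,Z_0)+f(W,Z_1)-|W| = f(W,Z_0)+f(Z_1 \mid W).\]
The sets $W$ and $Z_1$ avoid $\Omega_0$, and $W \cup \Omega_0$ determines $Z_0$. By Lemma~\ref{lemma:avoid},
\[ f(Z_1 \mid W) = f(Z_1 \mid W,\Omega_0) \leq f(Z_1 \mid W,Z_0).\]
We conclude that $f(T,a) \leq f(T)$, as required.
\end{proof}

From now on, write $h=h_1$. The following lemma collects all that we need to know about $h$.

\begin{lemma}\label{lemma:groups}
The polymatroid $h$ has the following properties.
\begin{enumerate}
  \item\label{itm:span} Every group $F$ satisfies $h(F)=1$.
  \item\label{itm:consistent} For every labeled vertex $u$ and for every group $F$, the set $F'$ of the vertices of $F$ that do not conflict with $u$ satisfies $h(u \mid F')=0$.
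  \item\label{itm:independent} Every variable group $\{u,v\}$ satisfies $h(u)+h(v)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every group $F$ is a cell of odd index, so by Lemma~\ref{lemma:cycle}, both $F \cup \{t\}$ and $F \cup \{t'\}$ are sufficient.

For Item~\ref{itm:span}, let $c \in \{t,t'\}$, and apply Lemma~\ref{lemma:transfer} with $P = F \cup \{c\}$ and $A=\{c\}$ to the neighbors of $c$. It shows that with respect to $h$, the group $F$ determines every leaf of $c$, and that $F$ together with the leaves of the other center determines that center. Using both choices of $c$, we get $h(F)=h(X_1)=1$.

For Item~\ref{itm:consistent}, recall that $N(u)=\{t\}$, and apply Lemma~\ref{lemma:transfer} with $P = F \cup \{t\}$ and $A = (F \setminus F') \cup \{t\}$.

For Item~\ref{itm:independent}, put $T = X_2 \cup (Y \setminus Y_{\{t,u,v\}})$, so that $T \cup \{t,u,v\}$ determines $a$. Since $v$ is adjacent to $t$ and conflicts with $u$, the set $T \cup Y_v \cup \{v\}$ avoids $\{t,u\}$. By (F3) and Lemma~\ref{lemma:avoid},
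\begin{equation}\label{eq:v}
f(a \mid T,t,u) \geq f(a \mid T,Y_v,t,u) \geq f(v \mid T,Y_v,t,u) = f(v \mid T,Y_v) \geq h(v).
\end{equation}
Next, let $W$ be either of the sets $T \cup \{t,u\}$ and $X \setminus \{v\}$. Then $W$ avoids $\{v\}$ and $W \cup \{v\}$ determines $a$, so $f(a,v \mid W)=1$, that is, $f(a \mid W) = 1-f(v \mid W,a)$. The second of the two sets determines the first, hence
\begin{equation}\label{eq:compare}
f(a \mid X \setminus \{v\}) \geq f(a \mid T,t,u).
\end{equation}
Finally, the set $T \cup Y_u \cup \{u\}$ avoids $\{t,v\}$, and in particular it is determined by $X \setminus \{v\}$. By (F1), (F3), and Lemma~\ref{lemma:avoid},
\[ 1 \geq f(a \mid T,Y_u,t) = f(u \mid T,Y_u) + f(a \mid T,Y_u,t,u) \geq h(u) + f(a \mid X \setminus \{v\}).\]
Together with~\eqref{eq:v} and~\eqref{eq:compare}, this gives $h(u)+h(v) \leq 1$. The reverse inequality follows from Item~\ref{itm:span}.
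\end{proof}

The values of $h$ need not be integers, so they do not directly specify an assignment. We use the pair groups to round them one variable at a time.

\begin{proof}[Proof of Proposition~\ref{prop:soundness}]
In this proof, `determines' refers to $h$, and each literal is identified with the corresponding vertex of its variable group. We construct sets $L_0,L_1,\ldots,L_d$, such that $L_i$ consists of one literal of each of the variables $z_1,\ldots,z_i$ and satisfies $h(L_i)<1$. Start with $L_0=\emptyset$.

Suppose that $L=L_{i-1}$ has been constructed, and let $u$ and $v$ be the two literals of $z_i$. Let $L^u$ be the set of the vertices of the pair groups that are labeled $\{\ell,u\}$ with $\ell \in L$, and define $L^v$ in the same way. By Item~\ref{itm:consistent} of Lemma~\ref{lemma:groups} applied to the variable groups, $u$ determines $L^u$, $v$ determines $L^v$, and $L$ determines $L^u \cup L^v$. By the same item applied to the pair groups, $L^u \cup L^v$ determines $L$. Therefore,
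\[ h(u,v) \leq h(L^u,L^v)+h(u \mid L^u)+h(v \mid L^v) = h(L)+h(u)-h(L^u)+h(v)-h(L^v).\]
By Items~\ref{itm:span} and~\ref{itm:independent} of the lemma, $h(u,v)=h(u)+h(v)=1$, so $h(L^u)+h(L^v) \leq h(L)$. Since each of the sets $\{u\} \cup L^v$ and $\{v\} \cup L^u$ determines $L$, it follows that
\[ h(L,u)+h(L,v) \leq h(u)+h(L^v)+h(v)+h(L^u) \leq 1+h(L) < 2.\]
Thus one of $L \cup \{u\}$ and $L \cup \{v\}$ can serve as $L_i$.

Consider the assignment that makes all the literals of $L_d$ false. If it fails to satisfy some clause, then all the literals of this clause lie in $L_d$. By Item~\ref{itm:consistent} of Lemma~\ref{lemma:groups}, $L_d$ then determines the group of the clause, and by Item~\ref{itm:span}, $h(L_d) \geq 1$. This contradiction shows that the assignment satisfies $\varphi$.
\end{proof}

\subsection{The Hardness Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the graph from Section~\ref{sec:reduction}, and recall that $|I|=n/2-1$. Item~\ref{itm:structure} is given by Lemma~\ref{lemma:structure}. By Lemmas~\ref{lemma:basic} and~\ref{lemma:shannon}, each of the quantities in~\eqref{eq:three} is at least $n/2$ and at most $\Sh(G) \leq n/2+1$.

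If $\varphi$ is satisfiable, then by Proposition~\ref{prop:completeness} and Lemma~\ref{lemma:basic}, all three quantities are at least $n/2+1$, which gives Item~\ref{itm:yes}. Otherwise, Proposition~\ref{prop:soundness} gives $\sup_q \Capa_q(G) \leq \Sh(G) < n/2+1$. The quantities $n-\Ind_q(G)$ and $n-\minrank_\Fset(G)$ are integers, so both equal $n/2$, which gives Item~\ref{itm:no}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every_k}]
Given $\varphi$, let $G_k$ be the disjoint union of the above graph $G$ with $k-1$ copies of the complete graph $K_4$. It has a perfect matching, of size $n/2+2(k-1)$, and a vertex cover of size $n/2+1+3(k-1) = \nu(G_k)+k$.

If $\varphi$ is satisfiable, extend the index code for $G$ by the sum of the symbols of each copy of $K_4$, and extend the matrix that represents $G$ by an all-ones block for each copy. Every copy saves three symbols, so using Lemma~\ref{lemma:basic}, the three quantities for $G_k$ are at least $\nu(G_k)+k$. Suppose now that $\varphi$ is unsatisfiable. An admissible polymatroid for $G_k$ restricts to an admissible polymatroid for $G$ and for each copy of $K_4$. By subadditivity and Proposition~\ref{prop:soundness}, $\Sh(G_k) \leq \Sh(G)+3(k-1) < \nu(G_k)+k$, and Lemma~\ref{lemma:shannon} completes the proof.
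\end{proof}

\section{Minrank Near the Fractional Matching Bound}\label{sec:half}

In this section, we prove Theorem~\ref{thm:half}. After the crown reduction, the question is whether a graph on $2\alpha+1$ vertices with independence number $\alpha$ has minrank $\alpha$. The following lemma will show that this happens only when the graph can be partitioned into a triangle and edges.

\begin{lemma}\label{lemma:triangle}
Consider a bipartite graph with sides $I$ and $S$ and with neighborhoods denoted by $N(\cdot)$, such that $|S|=|I|+1$ and $|N(J)|>|J|$ for every nonempty $J \subseteq I$. Let $A \in \Fset^{I \times S}$ and $B \in \Fset^{S \times I}$ be matrices that vanish outside the edges, and suppose that all the diagonal entries of $M=BA$ are nonzero. Then there exist distinct $s,t \in S$ with $M_{s,t} \neq 0$ and a common neighbor $i$ of $s$ and $t$, such that there is a perfect matching between $I \setminus \{i\}$ and $S \setminus \{s,t\}$.
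\end{lemma}

\begin{proof}
Suppose otherwise, and take a counterexample with $|I|$ minimum. Since $M \neq 0$, the set $I$ is nonempty. Call a nonempty set $J \subseteq I$ {\em tight} if $|N(J)|=|J|+1$, and note that $I$ is tight. For tight sets $J$ and $J'$, we have
\[ |N(J) \cap N(J')| = |J|+|J'|+2-|N(J \cup J')| \leq |J \cap J'|+1,\]
with equality if and only if $J \cup J'$ is tight. If $J \cap J' \neq \emptyset$, then also $|N(J) \cap N(J')| \geq |N(J \cap J')| \geq |J \cap J'|+1$. This yields the following facts for tight sets $J$ and $J'$.
\begin{enumerate}
  \item[(a)] If $N(J) \cap N(J') \neq \emptyset$, then $J \cup J'$ is tight.
  \item[(b)] If $J \cap J' \neq \emptyset$, then $J \cap J'$ is tight and $N(J \cap J') = N(J) \cap N(J')$.
  \item[(c)] If $|N(J) \cap N(J')| \geq 2$, then $J \cap J' \neq \emptyset$.
\end{enumerate}
By~(b), each $i \in I$ lies in a unique minimal tight set $J_i$. Choose $i_0 \in I$ for which $|J_{i_0}|$ is maximum, and let $K_1,\ldots,K_r$ be the maximal tight subsets of $I \setminus \{i_0\}$, where possibly $r=0$. By~(a), their neighborhoods are pairwise disjoint, hence so are the sets themselves. Partition $S$ into {\em blocks}, namely, the sets $N(K_1),\ldots,N(K_r)$ and the singletons of the remaining vertices. Put $I_0 = I \setminus (K_1 \cup \cdots \cup K_r)$. The number of blocks is $|S|-\sum_{p}|K_p| = |I_0|+1$.

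We claim that $M$ is block diagonal with respect to this partition. Let $s \neq t$ satisfy $M_{s,t} \neq 0$. Then $s$ and $t$ have a common neighbor $i$. As we deal with a counterexample, Hall's theorem provides a set $J \subseteq I \setminus \{i\}$ with $|N(J) \setminus \{s,t\}|<|J|$. This set must be tight, with $s,t \in N(J)$. By~(b) and~(c), the set $J' = J \cap J_i$ is tight and $s,t \in N(J')$. Since $i \notin J'$, we have $|J'|<|J_i| \leq |J_{i_0}|$, so $i_0 \notin J'$. Hence $J'$ is contained in some $K_p$, and $s$ and $t$ lie in the same block.

Write $M = \sum_{i \in I} M^{(i)}$, where $M^{(i)}$ is the product of column $i$ of $B$ and row $i$ of $A$. For $i \in K_p$, the matrix $M^{(i)}$ is supported on $N(K_p) \times N(K_p)$. Therefore, $\sum_{i \in I_0} M^{(i)}$ is block diagonal as well. Its rank is at most $|I_0|$, which is smaller than the number of blocks, so it vanishes on some block $T$. Since the diagonal entries of $M$ are nonzero, we must have $T = N(K_p)$ for some $p$, and the restriction of $M$ to $T \times T$ coincides with that of $\sum_{i \in K_p} M^{(i)}$.

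The subgraph with sides $K_p$ and $T$, with the corresponding sub-matrices of $A$ and $B$, thus satisfies the assumptions of the lemma, and $|K_p|<|I|$. By minimality, there are distinct $s,t \in T$ with $M_{s,t} \neq 0$, a common neighbor $i \in K_p$, and a perfect matching between $K_p \setminus \{i\}$ and $T \setminus \{s,t\}$. Moreover, every $J \subseteq I \setminus K_p$ satisfies $|N(J) \setminus T| = |N(J \cup K_p)|-|T| \geq |J|$, so by Hall's theorem, there is a perfect matching between $I \setminus K_p$ and $S \setminus T$. The union of the two matchings contradicts the choice of the counterexample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For a graph $G$, compute the partition $C,H,R$ from Theorem~\ref{thm:NT}. Each of the quantities $\alpha$, $\minrank_\Fset$, and $\overline{\chi}$ is larger on $G$ than on $G[R]$ by exactly $|C|$. Indeed, the induced subgraph $G[C \cup R]$ is obtained from $G[R]$ by adding $|C|$ isolated vertices, and $G[C \cup H]$ can be covered by $|C|$ cliques. (For minrank, this is the crown rule of~\cite{Haviv25}.) In particular, $\tau(G) = |H|+|R|-\alpha(G[R])$, hence
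\begin{equation}\label{eq:gap}
\tau(G)-\nu^*(G) = |R|/2-\alpha(G[R]).
\end{equation}
If $G$ can be made bipartite by removing one vertex, then $\alpha(G[R]) \geq (|R|-1)/2$, so $\tau(G) \leq \nu^*(G)+\frac{1}{2}$. This justifies the last sentence of the theorem.

Assume now that $\tau(G) \leq \nu^*(G)+\frac{1}{2}$. If $R = \emptyset$, then $\minrank_\Fset(G) = \overline{\chi}(G) = |C|$. Otherwise, let $I$ be a maximum independent set of $G[R]$, and put $S = R \setminus I$. Theorem~\ref{thm:NT} gives $|S|>|I|$, and~\eqref{eq:gap} gives $|S| \leq |I|+1$, so $|R|=2|I|+1$. By Hall's theorem, $I$ can be matched into $S$, and Lemma~\ref{lemma:basic} implies that
\[ |I| \leq \minrank_\Fset(G[R]) \leq \overline{\chi}(G[R]) \leq |I|+1.\]
Call a triangle of $G[R]$ {\em good} if the removal of its vertices from $G[R]$ leaves a graph with a perfect matching. If a good triangle exists, then $\overline{\chi}(G[R]) \leq |I|$, and both quantities equal $|I|$.

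Conversely, suppose that a matrix of rank $|I|$ represents $G[R]$ over $\Fset$. After scaling its rows and ordering the vertices as $S,I$, it has the form
\[\begin{pmatrix} M & B \\ A & \Id \end{pmatrix},\]
and the assumption on its rank implies that $M=BA$. Apply Lemma~\ref{lemma:triangle} to the bipartite graph formed by the edges between $I$ and $S$. The resulting vertices $s$ and $t$ are adjacent in $G[R]$, because $M_{s,t} \neq 0$, so $\{s,t,i\}$ is a good triangle. Hence, if no good triangle exists, then both quantities equal $|I|+1$.

We conclude that $\minrank_\Fset(G) = \overline{\chi}(G)$, and that for $R \neq \emptyset$, this value is $|C|+(|R|-1)/2$ if $G[R]$ has a good triangle and $|C|+(|R|+1)/2$ otherwise. The two cases can be distinguished in polynomial time by running a perfect matching algorithm once for each triangle.
\end{proof}

\end{document}
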